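\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\renewcommand{\theta}{\vartheta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Prob}{Prob}

\begin{document}

\title[Families of Gibbs measures down to zero temperature]{Maximum Likelihood for Typical Families of Gibbs Measures down to Zero Temperature}
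\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{37D35, 37A50, 62B10, 62F03, 94A29}
\keywords{Gibbs measure, maximum likelihood, minimax regret, zero temperature, ergodic optimization, prevalence}

\begin{abstract}
Let $f_0,\ldots,f_d$ be H\"older continuous functions on a mixing subshift of finite type, and let $\mu_\theta$ be the Gibbs measure of $f_0+\sum_{i}\theta_if_i$. The number $R_n=\log\sum_{|w|=n}\sup_{\theta\in\R^d}\mu_\theta[w]$ controls likelihood tests, coding and prediction uniformly on the whole parameter space. We prove that $R_n=O(\log^3n)$ for every $d$ and almost every $(f_1,\ldots,f_d)$, in the sense of prevalence. For the same tuples, the maximizing measures of all non-trivial linear combinations together charge at most $\exp O(\log^3n)$ words of length $n$. In particular, all of them have zero entropy. An exceptional set is unavoidable. On three symbols there is a one-parameter family in which every binary word of length $n$ has maximal likelihood at least $1/(20n^2)$, and a two-parameter family whose closure contains every stationary binary process.
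\end{abstract}
\maketitle

\section{Introduction}\label{sec:1}

Likelihood methods for one-dimensional Gibbs measures go back at least to Ji \cite{Ji}. Consistency of maximum likelihood and of Bayesian procedures on compact parameter spaces is treated in \cite{MMNP} and \cite{MMN}. Denker, Kesseb\"ohmer, Lopes and Lopes \cite{DKLL} study the linear families of potentials
\[
F_\theta=f_0+\sum_{i=1}^d\theta_if_i,\qquad\theta\in\R^d .
\]
To keep their maximum likelihood estimator from escaping to infinity, they confine it to a box which grows with the sample size $n$. They then discuss tests and confidence regions for a fixed true parameter. This note asks what happens when the box is removed and the true parameter is allowed to be anywhere.

The usual tool is the Gibbs inequality. It says that the log-likelihood agrees with that of a $d$-dimensional exponential family up to an error $O(1+|\theta|)$. When $|\theta|$ is of order $n$ or larger, this error can outweigh the entropy of the whole sample. Yet the region of large $|\theta|$, that is, of low temperature, is part of the model. For Markov chains it is simply the region where some transition probabilities are small.

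We measure the size of the model by the total mass of the maximized likelihood,
\[
R_n=\log\sum_{|w|=n}\ \sup_{\theta\in\R^d}\mu_\theta[w].
\]
This number gives a critical value for the maximum likelihood test which is valid for every $\theta$ and $n$. It is also the minimax regret of coding and prediction (Shtarkov \cite{Sh}). On compact parameter sets of regular models it equals $\frac d2\log n+O(1)$ (Rissanen \cite{Ri}), and the same holds for the family of all Markov chains of a given order \cite{JS}. For exponential families on infinite alphabets it may be infinite, see \cite{GH} and \cite{Mer}. We know of no earlier result for Gibbs families on all of $\R^d$.

The answer has two parts. In the worst case the number of parameters says nothing: $R_n$ can grow linearly already for $d=1$, and then the maximum likelihood test fails completely (Theorem \ref{theo:2.4}). Our main result is that this is exceptional. For every $d$ and almost every H\"older tuple $(f_1,\ldots,f_d)$ one has $R_n=O(\log^3n)$ (Theorem \ref{theo:2.3}). We do not know whether $\log^3 n$ can be replaced by $\log n$.

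The main theorem contains a statement on ergodic optimization. Following Hunt and Ott \cite{HO}, one expects the maximizing measures of a typical regular potential to be simple. For a generic H\"older potential they have zero entropy (Morris \cite{Mo}) and are in fact periodic (Contreras \cite{Co}). Versions for prevalence have been obtained for potentials with super-exponentially decaying variations \cite{BZ}, \cite{DLZ}, and over analytic expanding circle maps \cite{GSZ}. These theorems concern a single potential. In a family with $d\ge2$ they leave out a set of directions, and this is where aperiodic ground states appear, as in Bousch's example \cite{Bou}; see \cite{Boc} for the vector-valued problem. The supremum in $R_n$ sees every direction. Gao and Shen \cite{GS} obtain zero entropy for all non-trivial real analytic potentials over analytic expanding circle maps. No such theorem can hold for H\"older potentials, since any subshift is the set of maxima of one. We show that for almost every H\"older family the ground states of all directions together have quasi-polynomial word complexity.

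The proof describes a likely word by its sets of subwords of lengths $k,qk,q^2k,\ldots$, for a fixed integer $q$, and bounds the cost of passing from one set to the next. It borrows two ideas from combinatorial optimization. The first is the isolation of optima by random weights \cite{MVV}, \cite{BV}, in a higher order form close to that of R\"oglin and Teng \cite{RT}. The second is the halving argument for parametric shortest paths of Gusfield \cite{Gu}, see also Megiddo \cite{Meg}, which we adapt to positive temperature. The exceptional families use nested subshifts in the manner of Chazottes and Hochman \cite{CH} and of Coronel and Rivera-Letelier \cite{CRL}.

Section \ref{sec:2} states the results. Section \ref{sec:3} collects facts on Gibbs measures and proves three finite-dimensional lemmas. The theorems are proved in Section \ref{sec:4}. Section \ref{sec:5} treats the maximum likelihood test, and Section \ref{sec:6} gives further applications.

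\section{Main results}\label{sec:2}

\subsection{The maximized likelihood}\label{sec:2.1}

Let $\Omega$ be a one-sided, topologically mixing subshift of finite type, given by an incidence matrix on $a\ge2$ letters, and let $\sigma$ be the shift. We write $\Omega^n$ for the set of admissible words $w=w_0\ldots w_{n-1}$ and $[w]$ for the cylinder of $w$. We put $S_nf=\sum_{i<n}f\circ\sigma^i$ and denote by $\var_kf$ the largest oscillation of $f$ on a cylinder of length $k$. Fix $0<\rho<1$, and let $\cH$ be the Banach space of real functions with
\[
\|f\|=\|f\|_\infty+\sup_{k\ge0}\rho^{-k}\var_kf<\infty .
\]
For $f_0\in\cH$ and $F=(f_1,\ldots,f_d)\in\cH^d$ let $F_\theta=f_0+\langle\theta,F\rangle$. Let $\nu_\theta$ be the eigenmeasure of the transfer operator of $F_\theta$, and let $\mu_\theta$ be the invariant Gibbs measure. The symbol $(m_\theta)$ stands for either of these two families.

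\begin{definition}\label{def:2.1}
For $1\le T\le\infty$ the \emph{regret} of the family is
\[
R_n(T)=\log\sum_{w\in\Omega^n}\ \sup_{\theta\in\R^d,\,|\theta|\le T}m_\theta[w],\qquad R_n=R_n(\infty).
\]
Its \emph{redundancy} is
\[
\overline R_n=\inf_Q\ \sup_{\theta\in\R^d}\ \sum_{w\in\Omega^n}m_\theta[w]\log\frac{m_\theta[w]}{Q(w)},
\]
where $Q$ ranges over the probabilities on $\Omega^n$.
\end{definition}

The choice $Q(w)=\e^{-R_n}\sup_\theta m_\theta[w]$ shows that $\overline R_n\le R_n\le n\log a$. As in \cite{DKLL}, $F$ is called \emph{linearly independent as cohomology classes} if no $\langle v,F\rangle$ with $v\ne0$ is cohomologous to a constant.

The Gibbs inequality bounds the cost of a ball of radius $T$ by $O(T)$. In fact the cost is only logarithmic.

\begin{theorem}\label{theo:2.2}
For all $f_0\in\cH$ and $F\in\cH^d$ there is $C$ such that, for $n\ge1$ and $1\le T<\infty$,
\[
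R_n(T)\le\frac d2\log n+\Big(\frac d2+\frac{2\log a}{\log(1/\rho)}\Big)\log T+C .
\]
If $F$ is linearly independent as cohomology classes, then also $R_n(T)\ge\frac d2\log n-C$.
\end{theorem}

\subsection{Typical families}\label{sec:2.2}

Fix $0<\tau<\rho$. Let $\xi_u$, indexed by the admissible words $u$, be independent and uniformly distributed on $[-1,1]^d$, and put
\begin{equation}\label{eq:2.1}
\Xi=\sum_{k\ge1}\tau^k\sum_{u\in\Omega^k}\xi_u\1_{[u]} .
\end{equation}
The $k$-th term has norm $O((\tau/\rho)^k)$, so the law of $\Xi$ has compact support in $\cH^d$. A Borel set which contains $F^\circ+\Xi$ almost surely, for every $F^\circ\in\cH^d$, is therefore \emph{prevalent} in the sense of \cite{HSY}.

An invariant probability is a \emph{ground state} of $F$ if it maximizes the integral of $\langle v,F\rangle$, among invariant probabilities, for some unit vector $v\in\R^d$. Let $\Gamma_n(F)$ be the set of those $w\in\Omega^n$ whose cylinder has positive mass for some ground state.

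\begin{theorem}\label{theo:2.3}
For every $d\ge1$ there is a Borel set $\cG\subset\cH^d$ with $\Prob(F^\circ+\Xi\in\cG)=1$ for all $F^\circ\in\cH^d$, such that every $F\in\cG$ has the following properties.
\begin{enumerate}
\item For every $f_0\in\cH$ there is $C$ such that, both for $(\mu_\theta)$ and for $(\nu_\theta)$,
\[
R_n\le C\log^3n\qquad(n\ge2).
\]
\item There is $C$ such that $\log|\Gamma_n(F)|\le C\log^3n$ for $n\ge2$. In particular, every ground state of $F$ has zero entropy.
\end{enumerate}
\end{theorem}

By (2), the measure of maximal entropy is not a ground state of any $F\in\cG$. Hence such an $F$ is linearly independent as cohomology classes, and the lower bound of Theorem \ref{theo:2.2} applies to it.

\subsection{Exceptional families}\label{sec:2.3}

\begin{theorem}\label{theo:2.4}
Consider the invariant measures, $m_\theta=\mu_\theta$. In (1) and (2) let $\Omega=\{0,1,2\}^{\N_0}$ and $f_0=0$.
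\begin{enumerate}
\item There is $f_1\in\cH$ such that $\mu_\theta$ converges, as $\theta\to+\infty$, to the fair coin measure on $\{0,1\}^{\N_0}$, and
\[
\sup_{\theta\in\R}\mu_\theta[w]\ge\frac1{20n^2}\qquad\text{for all }n\ge1\text{ and all }w\in\{0,1\}^n .
\]
In particular $R_n\ge n\log2-\log(20n^2)$.
\item There is $F\in\cH^2$ such that the weak closure of $\{\mu_\theta:\theta\in\R^2\}$ contains every invariant probability on $\{0,1\}^{\N_0}$. For this family $\overline R_n\ge n\log2-\log n$.
\item Two parameters are needed for linear redundancy: if $d=1$, then $\overline R_n=o(n)$ for every $\Omega$ and all $f_0,f_1\in\cH$.
\end{enumerate}
\end{theorem}

\section{Preliminaries}\label{sec:3}

Constants $C$ and $c$ may depend on $\Omega,\rho,\tau,d,f_0$ and $F$. They never depend on $n$, $K$, $T$ or $\theta$ unless this is said.

\subsection{Gibbs measures}\label{sec:3.1}

We recall some facts from \cite{Bo} and \cite{PP}. Let $P(\theta)$ be the pressure of $F_\theta$. The measure $\mu_\theta$ is the unique equilibrium state of $F_\theta$, and $\mu_\theta=\varphi_\theta\nu_\theta$, where $\varphi_\theta>0$ satisfies
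\begin{equation}\label{eq:3.1}
\sum_{\sigma y=x}\e^{F_\theta(y)}\varphi_\theta(y)=\e^{P(\theta)}\varphi_\theta(x),\qquad
\var_k\log\varphi_\theta\le C(1+|\theta|)\rho^k\quad(k\ge0).
\end{equation}
For $w\in\Omega^n$,
\begin{equation}\label{eq:3.2}
\nu_\theta[w]=\e^{-nP(\theta)}\int_{\{x:\,wx\in\Omega\}}\e^{S_nF_\theta(wx)}\dd\nu_\theta(x).
\end{equation}
The same formula with the extra factor $\varphi_\theta(wx)$ gives $\mu_\theta[w]$. The Gibbs inequality reads
\begin{equation}\label{eq:3.3}
\big|\log m_\theta[w]-S_nF_\theta(x)+nP(\theta)\big|\le C(1+|\theta|)\qquad(x\in[w]).
\end{equation}
The function $P$ is convex and analytic. Its Hessian is positive definite if $F$ is linearly independent as cohomology classes. Uniformly on bounded sets of parameters,
\begin{equation}\label{eq:3.4}
\int|S_nF-n\nabla P(\theta)|^2\dd m_\theta=O(n).
\end{equation}

For a word $w$ let $\bar w\in[w]$ be obtained by appending a fixed admissible tail which depends only on the last letter of $w$. For $1\le K\le n$ write $w\sim_Kw'$ if $w,w'\in\Omega^n$ have the same first $K$ letters and the same last $K$ letters. There are at most $a^{2K}$ such \emph{$K$-classes}. For a scalar or vector valued function $g$ put
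\[
E_Kg(w)=\sum_{i=0}^{n-K}g\big(\overline{w_i\ldots w_{i+K-1}}\big).
\]
Within a class the error in \eqref{eq:3.3} largely cancels.

\begin{lemma}\label{lem:3.1}
If $w\sim_Kw'$ in $\Omega^n$, then
\begin{align}
\Big|\log\frac{m_\theta[w']}{m_\theta[w]}-S_nF_\theta(\bar w')+S_nF_\theta(\bar w)\Big|&\le C(1+|\theta|)\rho^K,\label{eq:3.5}\\
\Big|\log\frac{m_\theta[w']}{m_\theta[w]}-E_KF_\theta(w')+E_KF_\theta(w)\Big|&\le Cn(1+|\theta|)\rho^K.\label{eq:3.6}
\end{align}
\end{lemma}

\begin{proof}
The integrals \eqref{eq:3.2} for $w$ and $w'$ have the same domain. In $S_nF_\theta(w'x)-S_nF_\theta(wx)$ the last $K$ terms cancel, so this function of $x$ has oscillation at most $2\sum_{k>K}\var_kF_\theta$. Moreover $|\log\varphi_\theta(w'x)-\log\varphi_\theta(wx)|\le\var_K\log\varphi_\theta$. This proves \eqref{eq:3.5}. The last $K-1$ terms of $S_nF_\theta(\bar w)$ depend only on the class. Each of the others is within $\var_KF_\theta$ of the corresponding term of $E_KF_\theta(w)$. This gives \eqref{eq:3.6}.
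\end{proof}

\subsection{Finite exponential families}\label{sec:3.2}

\begin{lemma}\label{lem:3.2}
Let $\pi_\theta(w)$ be proportional to $\exp(b(w)+\langle\theta,s(w)\rangle)$ on a finite set, where $s(w)\in\R^d$ and $|s(w)|\le L$. If $L,T\ge1$, then
\[
\sum_w\max_{|\theta|\le T}\pi_\theta(w)\le C_d(LT)^{d/2},
\]
with $C_d$ depending only on $d$.
\end{lemma}

\begin{proof}
Let the maximum be attained at $t(w)$, and put $y(w)=t(w)/T+s(w)/L$. Cover the ball of radius $2$ by $O((LT)^{d/2})$ sets of diameter at most $2(LT)^{-1/2}$. If $y(w)$ and $y(w')$ lie in the same set, then
\[
\log\frac{\pi_{t(w)}(w)}{\pi_{t(w')}(w)}+\log\frac{\pi_{t(w')}(w')}{\pi_{t(w)}(w')}
=\langle t(w)-t(w'),s(w)-s(w')\rangle\le\frac{LT}4|y(w)-y(w')|^2\le1 .
\]
The second logarithm is non-negative, so $\pi_{t(w)}(w)\le\e\,\pi_{t(w')}(w)$. Fixing $w'$ and summing over $w$, we see that each set contributes at most $\e$.
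\end{proof}

For families of paths there is a bound which holds on all of $\R^d$ and does not depend on the size of the weights.

\begin{lemma}\label{lem:3.3}
Consider a directed graph with $N$ vertices and no multiple edges, whose edge weights are affine functions of $\theta\in\R^d$. Let $n\ge2$ and $L\ge1$. Let $\cP$ be the set of paths with two given endpoints and a given number $m\le n$ of edges. Let $\pi_\theta$ be the probability on $\cP$ proportional to the exponential of the total weight. Then $\R^d$ has a partition into at most $(nNL)^{C_d\log n}$ cells such that, for $\theta,\theta'$ in the same cell and $\gamma\in\cP$,
\[
\pi_\theta(\gamma)\ge\e^{-L}\quad\Longrightarrow\quad\pi_{\theta'}(\gamma)\ge\e^{-1}\pi_\theta(\gamma).
\]
\end{lemma}

\begin{proof}
We may assume $m\ge2$. Let $Z_l(x,y)$ be the sum of the exponentials of the weights of all paths with $l$ edges from $x$ to $y$. Whether it vanishes does not depend on $\theta$, and vanishing sums are ignored below. For $l\ge2$ put $l'=\lfloor l/2\rfloor$ and $l''=\lceil l/2\rceil$. Repeated halving of $m$ produces at most two lengths at each depth, hence $O(\log n)$ lengths in all. By choosing successive midpoints we write $\pi_\theta(\gamma)$ as a product of $m-1$ factors of the form
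\begin{equation}\label{eq:3.7}
p_l(z\mid x,y)=\frac{Z_{l'}(x,z)Z_{l''}(z,y)}{Z_l(x,y)}\le1 .
\end{equation}

Put $\varepsilon=1/(9m^2)$ and $L'=\lceil L+1+\log(N/\varepsilon)\rceil$. We go through the lengths $l$ in increasing order and refine the partition each time. We arrange that on every cell there are affine functions $A_l(x,y)$ with
\begin{equation}\label{eq:3.8}
|\log Z_l(x,y)-A_l(x,y)|\le2(l-1)\varepsilon\qquad\text{for all }x,y .
\end{equation}
For $l=1$ no refinement is needed. Let $l\ge2$, fix a current cell, and put $B_z=A_{l'}(x,z)+A_{l''}(z,y)$. Divide the cell according to the signs, in $\{-,0,+\}$, of all the affine functions
\[
B_z-B_{z'}-j\varepsilon\qquad(x,y,z,z'\text{ vertices},\ j\in\mathbb Z,\ |j|\varepsilon\le L').
\]
There are $H\le N^4(2L'/\varepsilon+1)$ of them, and $H$ affine functions on $\R^d$ have at most $(2H+1)^d$ sign patterns. Multiplying over the lengths gives the stated number of cells.

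Fix a new cell and $x,y$. Some $B_{z_*}$ is the largest of the $B_z$ throughout this cell. Each $B_z-B_{z_*}$ either stays below $-L'$ on the cell or has oscillation at most $\varepsilon$ there. Since $N\e^{-L'}\le\varepsilon$, the function
\[
G=\log\sum_z\e^{B_z-B_{z_*}}\ge0
\]
has oscillation at most $2\varepsilon$. Let $G_0$ be one of its values. Then $A_l(x,y)=B_{z_*}+G_0$ satisfies \eqref{eq:3.8}.

By \eqref{eq:3.8}, $\log p_l(z\mid x,y)$ is within $4m\varepsilon\le1$ of $B_z-B_{z_*}-G_0$. Suppose $\pi_\theta(\gamma)\ge\e^{-L}$. Then each factor \eqref{eq:3.7} of $\gamma$ is at least $\e^{-L}$ at $\theta$, so the corresponding $B_z-B_{z_*}$ is at least $-L'$ at $\theta$. The logarithm of the factor therefore has oscillation at most $\varepsilon+8m\varepsilon\le1/m$ on the cell of $\theta$. Summing over the $m-1$ factors finishes the proof.
\end{proof}

Suppose that $|\cP|\le a^n$ and take $L=1+n\log a$. Paths with $\sup_\theta\pi_\theta(\gamma)\le\e^{-L}$ contribute at most $1$ to the sum below. For the others we use one parameter from each cell, and obtain
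\begin{equation}\label{eq:3.9}
\sum_{\gamma\in\cP}\ \sup_{\theta\in\R^d}\pi_\theta(\gamma)\le1+\e\,(nNL)^{C_d\log n}.
\end{equation}

\subsection{Isolation by random weights}\label{sec:3.3}

\begin{lemma}\label{lem:3.4}
Let $U$ be a finite set, $\mathcal N\subset\{0,\ldots,n\}^U$ and $b:\mathcal N\to\R$. Let $\zeta_u$, $u\in U$, be independent with densities bounded by $\phi$. Let $\mathcal N_\delta$ be the set of points at which $z\mapsto b(z)+\langle z,\zeta\rangle$ is within $\delta$ of its maximum on $\mathcal N$. Then for every integer $D\ge1$,
\[
\Prob\big(|\mathcal N_\delta|>(n+1)^{D-1}\big)\le\big(2\delta\phi\,|U|\,(n+1)^{D+1}\big)^D .
\]
\end{lemma}

\begin{proof}
An affine subspace of dimension $r$ projects bijectively onto a suitable set of $r$ coordinates. So on the event in question the affine hull of $\mathcal N_\delta$ has dimension at least $D$. Then there are $I\subset U$ with $|I|=D$ and affinely independent points $z_0,\ldots,z_D\in\{0,\ldots,n\}^I$ which are restrictions of points of $\mathcal N_\delta$. There are at most $|U|^D(n+1)^{D(D+1)}$ choices of these data.

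Fix one choice and condition on $(\zeta_u)_{u\notin I}$. Put
\[
b_i=\max\Big\{b(z)+\sum_{u\notin I}z_u\zeta_u:\ z\in\mathcal N,\ z|_I=z_i\Big\}.
\]
The numbers $b_i+\langle z_i,\zeta|_I\rangle$ must lie within $\delta$ of each other. Thus $(\langle z_i-z_0,\zeta|_I\rangle)_{1\le i\le D}$ must lie in a fixed cube of side $2\delta$. The matrix with rows $z_i-z_0$ is integral and invertible, so its determinant has modulus at least $1$. The conditional probability is therefore at most $(2\delta\phi)^D$.
\end{proof}

\section{Proof of the main theorems}\label{sec:4}

\subsection{Bounded parameters}\label{sec:4.1}

\begin{proof}[Proof of Theorem \ref{theo:2.2}]
Let $K\ge1$ be minimal with $T\rho^K\le1$. Then $a^{2K}\le CT^{2\log a/\log(1/\rho)}$. If $n<K$, the bound $R_n(T)\le K\log a$ suffices. Otherwise fix a $K$-class, and let $\pi_\theta$ be the probability on it proportional to $\exp S_nF_\theta(\bar w)$. The class has $m_\theta$-mass at most $1$, so \eqref{eq:3.5} gives $m_\theta[w]\le C\pi_\theta(w)$ for $|\theta|\le T$. Lemma \ref{lem:3.2} with $L=Cn$ yields
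\[
\e^{R_n(T)}\le Ca^{2K}(nT)^{d/2}.
\]

Now let $F$ be linearly independent as cohomology classes. On the unit ball we have $|\nabla P(\theta)-\nabla P(\theta')|\ge c|\theta-\theta'|$. By \eqref{eq:3.4} the set $\{w:|S_nF(\bar w)-n\nabla P(\theta)|\le C\sqrt n\}$ has $m_\theta$-mass at least $1/2$. These sets are disjoint when $\theta$ runs through a grid in the unit ball whose mesh is a large multiple of $n^{-1/2}$. Such a grid has at least $cn^{d/2}$ points.
\end{proof}

\subsection{Typical families}\label{sec:4.2}

Fix integers $q\ge2$ and $D\ge1$ with
\begin{equation}\label{eq:4.1}
\rho^{q/12}\,\frac{a\e}{\tau}\le\frac12,\qquad\rho^{D/4}\,\frac{a^2\e}{\rho^{d}}\le\frac12 .
\end{equation}
The \emph{$k$-type} of a word $w$ is the vector which lists, for each $u\in\Omega^k$, the number of occurrences of $u$ in $w$.

\begin{definition}\label{def:4.1}
Let $v\in\R^d$ be a unit vector. A word $w\in\Omega^n$ is \emph{$(K,v,\delta)$-optimal} if
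\[
\langle v,E_KF(w')-E_KF(w)\rangle\le\delta\qquad\text{for all }w'\sim_Kw .
\]
Let $\cG$ be the set of $F\in\cH^d$ for which the following holds for all sufficiently large $k$, with $K=qk$. For every $n\ge K$ with $(n+1)^{D+1}\le\e^k$, every unit vector $v$ and every $K$-class of $\Omega^n$, the $(K,v,\rho^{K/3})$-optimal words of the class have at most $(n+1)^{D-1}$ different $k$-types.
\end{definition}

For fixed $k$ the set of $F$ which violate this condition is closed, because the unit sphere is compact. Hence $\cG$ is a Borel set.

\begin{proposition}\label{prop:4.2}
For every $F^\circ\in\cH^d$, almost surely $F=F^\circ+\Xi$ belongs to $\cG$.
\end{proposition}

\begin{proof}
Fix $k$ and choose a $\rho^K$-net of the unit sphere with at most $C\rho^{-dK}$ points. We have $|E_KF|\le Cn\le C\e^k$ with a non-random $C$. So for large $k$, by \eqref{eq:4.1}, all $(K,v,\rho^{K/3})$-optimal words are $(K,v',2\rho^{K/3})$-optimal, where $v'$ is a net point closest to $v$.

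Fix $n$, a class and a net point $v'$. Condition on all $\xi_u$ with $|u|\ne k$. The variables $\zeta_u=\tau^k\langle v',\xi_u\rangle$, $u\in\Omega^k$, are independent and have densities at most $\sqrt d\,\tau^{-k}$. Occurrences of $u$ which begin after position $n-K$ lie in the last $K$ letters, so they are common to the class. Hence, up to a term which does not depend on $w$,
\[
\langle v',E_KF(w)\rangle=b(w)+\langle z(w),\zeta\rangle ,
\]
where $z(w)$ is the $k$-type and $b(w)$ is fixed by the conditioning. Maximize $b$ over the words of each type and apply Lemma \ref{lem:3.4}. For large $k$, the $(K,v',2\rho^{K/3})$-optimal words have more than $(n+1)^{D-1}$ types with probability at most
\[
\big(4\sqrt d\,\rho^{K/3}(a\e/\tau)^k\big)^D\le\rho^{KD/4}.
\]
There are at most $C\e^ka^{2K}\rho^{-dK}$ choices of $n$, the class and $v'$. By \eqref{eq:4.1} the condition therefore fails at $k$ with probability at most $C2^{-K}$. The Borel--Cantelli lemma applies.
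\end{proof}

The rest of the argument is deterministic. Fix $F\in\cG$ and let $n$ be large. Put
\[
k_0=\lceil A\log n\rceil,\qquad k_j=q^jk_0,
\]
where the constant $A$ is so large that
\begin{equation}\label{eq:4.2}
(n+1)^{D+1}\le\e^{k_0}\qquad\text{and}\qquad\rho^{k_0/6}\le n^{-3}.
\end{equation}
Let $J^*$ be the largest integer with $k_{J^*+1}\le n$. Then $0\le J^*\le C\log n$.

The \emph{dictionary} $\cD_j(w)$ of $w\in\Omega^n$ is the set of its subwords of length $k_j$. It has at most $n$ elements and is determined by the $k_j$-type of $w$. For $0\le J\le J^*$ we call $w$ \emph{$J$-cold} if there is a unit vector $v$ such that $w$ is $(K,v,\rho^{K/2})$-optimal for each $K\in\{k_1,\ldots,k_{J+1}\}$.

Given $\cV\subset\Omega^K$, consider the graph on $\cV$ with an edge $x\to y$ whenever the last $K-1$ letters of $x$ are the first $K-1$ letters of $y$. Those words of a $K$-class whose subwords of length $K$ all lie in $\cV$ are exactly the paths with $n-K$ edges between two given vertices. We call them the \emph{$\cV$-paths} of the class. If the edge $x\to y$ has weight $g(\bar y)$, then the weight of a path $w$ is $E_Kg(w)$, up to a term common to the class.

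The next proposition is the main step.

\begin{proposition}\label{prop:4.3}
For $0\le J\le J^*$, the dictionary $\cD_J(w)$ takes at most $\exp(C(J+1)\log^2n)$ values on the $J$-cold words. There are at most $\exp(C\log^3n)$ words which are $J^*$-cold.
\end{proposition}

\begin{proof}
Let $0\le j\le J$ and $K=k_{j+1}$. We show that there are at most $\exp(C\log^2n)$ possibilities for $\cD_j(w)$ once $\cD_{j-1}(w)$ is given. For $j=0$ nothing is given.

If $j\ge1$, let $\cV$ be the set of admissible concatenations of $q^2$ words of $\cD_{j-1}(w)$. If $j=0$, let $\cV=\Omega^{k_1}$. In both cases $\cV\subset\Omega^K$ is known, it has at most $n^C$ elements, and it contains every subword of $w$ of length $K$. In particular there are at most $n^{2C}$ possibilities for the $K$-class of $w$. Fix the class and let $\cP$ be the set of its $\cV$-paths.

Apply Lemma \ref{lem:3.3} to $\cP$, with weights $\langle\theta,F(\bar y)\rangle$ and $L=1+n\log a$. This gives a partition of $\R^d$ into at most $\exp(C\log^2n)$ cells. Put $\delta=\rho^{K/2}$ and fix a cell. Consider all pairs $(w,v)$ such that $w\in\cP$ is $(K,v,\delta)$-optimal and $v/\delta$ lies in the cell. If there are any, choose one of them, $(w^\circ,v^\circ)$.

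For every such pair we have $\pi_{v/\delta}(w)\ge\e^{-1}/|\cP|\ge\e^{-L}$. Hence $\pi_{v^\circ/\delta}(w)\ge\e^{-L-1}$. Since $\pi_{v^\circ/\delta}(w^\circ)\le1$, it follows that
\[
\langle v^\circ,E_KF(w^\circ)-E_KF(w)\rangle\le(L+1)\delta .
\]
Now $w^\circ$ is $(K,v^\circ,\delta)$-optimal in the whole class, not only in $\cP$. Therefore $w$ is $(K,v^\circ,(L+2)\delta)$-optimal. By \eqref{eq:4.2} we have $(L+2)\delta\le\rho^{K/3}$. Since $F\in\cG$, the words $w$ attached to this cell have at most $(n+1)^{D-1}$ different $k_j$-types, and so at most that many dictionaries $\cD_j(w)$.

Multiplying the numbers of classes, cells and types gives the bound $\exp(C\log^2n)$ for one step. The first assertion follows by induction on $j$.

Finally, $n<q^2k_{J^*}$. So a word $w$ is determined by $q^2$ of its subwords of length $k_{J^*}$, taken at prescribed positions. Hence at most $n^{q^2}$ words share a dictionary $\cD_{J^*}$. This proves the second assertion.
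\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:2.3}]
By Proposition \ref{prop:4.2} it remains to prove (1) and (2) for $F\in\cG$ and large $n$.

\emph{Part 1.} Put $T_j=\rho^{-k_j}/n$. We divide $\R^d$ into the regions
\[
|\theta|\le T_1,\qquad T_{J+1}<|\theta|\le T_{J+2}\quad(0\le J<J^*),\qquad|\theta|>T_{J^*+1}.
\]
There are $O(\log n)$ of them. It suffices to bound $\sum_w\sup_\theta m_\theta[w]$ by $\exp(C\log^3n)$ on each region. As $1\le T_1\le n^C$, Theorem \ref{theo:2.2} takes care of the first one. In the other regions, pairs $(w,\theta)$ with $m_\theta[w]\le a^{-n}$ contribute at most $1$ in total, and we discard them.

Let $0\le J\le J^*$, $|\theta|>T_{J+1}$ and $m_\theta[w]>a^{-n}$. We claim that $w$ is $J$-cold. Put $v=\theta/|\theta|$, and let $K\in\{k_1,\ldots,k_{J+1}\}$ and $w'\sim_Kw$. We have $m_\theta[w']/m_\theta[w]\le a^n$ and $|E_Kf_0|\le Cn$. So \eqref{eq:3.6} and \eqref{eq:4.2} give
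\[
\langle v,E_KF(w')-E_KF(w)\rangle\le\frac{Cn}{|\theta|}+Cn\rho^K\le Cn^2\rho^K\le\rho^{K/2},
\]
which is the claim.

In the last region only $J^*$-cold words remain. Each contributes at most $1$, and Proposition \ref{prop:4.3} bounds their number.

Now let $J<J^*$ and $T_{J+1}<|\theta|\le T_{J+2}$, and put $K=k_{J+2}\le n$. Group the $J$-cold words according to $\cD_J(w)$ and their $K$-class. As before, the dictionary determines a set $\cV\subset\Omega^K$ of at most $n^{q^2}$ words which contains every subword of $w$ of length $K$. By Proposition \ref{prop:4.3} there are thus at most $\exp(C\log^3n)$ groups. Each group is contained in the set $\cP$ of $\cV$-paths of one class. Let $\pi_\theta$ be the probability on $\cP$ defined by the weights $F_\theta(\bar y)$. Since $n|\theta|\rho^K\le1$, the right hand side of \eqref{eq:3.6} is bounded. Together with $\sum_{w'\in\cP}m_\theta[w']\le1$ this gives
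\[
m_\theta[w]\le C\pi_\theta(w)\qquad(w\in\cP).
\]
By \eqref{eq:3.9} each group contributes at most $\exp(C\log^2n)$. This proves (1).

\emph{Part 2.} Let $v$ be a unit vector, $f=\langle v,F\rangle$, and let $\beta$ be the largest integral of $f$ with respect to an invariant probability. We construct a subaction as in \cite{CLT}. By \eqref{eq:3.1} the functions $t^{-1}\log\varphi_{tv}$ have a uniform limit point $h$ as $t\to\infty$, and $\var_kh\le C\rho^k$ with $C$ independent of $v$. Also $P(tv)/t\to\beta$, and $\e^{F_{tv}}\varphi_{tv}\le\e^{P(tv)}\varphi_{tv}\circ\sigma$ by \eqref{eq:3.1}. Hence
\[
f+h-h\circ\sigma\le\beta .
\]
Integration shows that equality holds on the support of every measure which maximizes $f$.

Let $wx$ be a point of such a support, where $w\in\Omega^n$, and let $w'\sim_Kw$. Then
\[
S_nf(w'x)\le n\beta+h(x)-h(w'x)=S_nf(wx)+h(wx)-h(w'x)\le S_nf(wx)+C\rho^K .
\]
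Replacing $S_n$ by $E_K$ as in Lemma \ref{lem:3.1}, we find that $w$ is $(K,v,Cn\rho^K)$-optimal for every $K\le n$. So every word of $\Gamma_n(F)$ is $J^*$-cold, and Proposition \ref{prop:4.3} gives the bound in (2). The entropy of a ground state is at most $n^{-1}\log|\Gamma_n(F)|$ for every $n$, so it is zero.
\end{proof}

\subsection{Exceptional families}\label{sec:4.3}

Here $\mu(g)$ denotes the equilibrium state of $g\in\cH$, and $h(m)$ the entropy of an invariant probability $m$. We use the metric $\rho^{\min\{i:\,x_i\ne y_i\}}$ on $\Omega$. The construction in the next lemma follows \cite{CRL}.

\begin{lemma}\label{lem:4.4}
Let $Z_1\supset Z_2\supset\ldots$ be non-empty subshifts of $\Omega$ and let $g_i\in\cH$. Let $\mathcal U_i$ be a weakly open set which contains all equilibrium states of $g_i$ on $Z_i$. Then there are $f\in\cH$ and $t_i>0$ such that $f\le0$, $\{f=0\}=\bigcap_iZ_i$, and $\mu(g_i+t_if)\in\mathcal U_i$ for all $i$.
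\end{lemma}

\begin{proof}
Suppose first that $f,g\in\cH$, that $f\le0$, and that the zero set of $f$ is a subshift $Z$. Let $p$ be the pressure of $g$ on $Z$. For $m=\mu(g+tf)$ the variational principle gives $h(m)+\int(g+tf)\dd m\ge p$. Since entropy is upper semicontinuous,
\begin{equation}\label{eq:4.3}
\text{the limit points of }\mu(g+tf),\ t\to+\infty,\text{ are equilibrium states of }g\text{ on }Z.
\end{equation}

We choose $0<\delta_i\le2^{-i}$ and $t_i$ inductively. The function
\[
f^{(i)}=-\sum_{j\le i}\delta_j\dist(\,\cdot\,,Z_j)
\]
has zero set $Z_i$. By \eqref{eq:4.3} there is $t_i$ with $\mu(g_i+t_if^{(i)})\in\mathcal U_i$. By uniqueness of equilibrium states, $g\mapsto\mu(g)$ is continuous on $\cH$ for the uniform norm. So this inclusion persists when $f^{(i)}$ is changed by at most some $\varepsilon_i>0$ in that norm. We require $\delta_j\le2^{-j}\varepsilon_i$ for all $j>i$. Then $f=\lim_if^{(i)}$ exists in $\cH$ and has the stated properties.
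\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:2.4}]
Let $Z_\infty\subset\{0,1,2\}^{\N_0}$ be the set of sequences which contain the letter $2$ at most once. Its invariant probabilities live on $\{0,1\}^{\N_0}$. So its entropy is $\log2$, attained only by the fair coin measure.

\emph{Part 1.} List all binary words as $w^1,w^2,\ldots$ in order of length. If $w^i$ has length $n$, put $\ell=10n^2$. Consider the words of length $\ell$ which begin with $w^i$ and in which the letter $2$ is allowed only at the positions $n,2n,\ldots,\ell-n$. Their number is
\[
2^{\ell-n}(3/2)^{10n-1}\ge2^\ell\e^{\ell/(4n)} .
\]
The interval $(2^\ell\e^{\ell/(4n+4)},2^\ell\e^{\ell/(4n)}]$ contains at least $2^n$ integers. We can therefore choose a set $B_i$ of these words, with cardinality in this interval, in such a way that the numbers $\eta_i=\ell^{-1}\log|B_i|$ decrease strictly with $i$. All $\eta_i$ exceed $\log2$.

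Let $Y_i$ consist of all shifts of infinite concatenations of words from $B_i$. It is a subshift of entropy $\eta_i$. Each of its invariant probabilities gives $[w^i]$ mass at least $1/\ell$. In $Y_i$ any two letters $2$ are at distance at least $n$. Hence the sets
\[
Z_i=Z_\infty\cup\bigcup_{j\ge i}Y_j
\]
are subshifts, and they decrease to $Z_\infty$. An ergodic measure on $Z_i$ lives on $Z_\infty$ or on some $Y_j$ with $j\ge i$. So every measure of maximal entropy of $Z_i$ lives on $Y_i$.

Apply Lemma \ref{lem:4.4} with $g_i=0$ and $\mathcal U_i=\{m:m[w^i]>1/(20n^2)\}$, and put $f_1=f$. This gives the bound on the likelihoods. Convergence to the fair coin measure follows from \eqref{eq:4.3}.

\emph{Part 2.} Now let $w^1,w^2,\ldots$ contain every binary word infinitely often. Let $O_i$ be the periodic orbit whose period block consists of $M_i$ copies of $w^i$ followed by the letter $2$. We choose $M_i\ge i$ so that the periods increase strictly. Let $o_i$ be the invariant probability on $O_i$, and put
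\[
Z_i=Z_\infty\cup\bigcup_{j\ge i}O_j,\qquad f_1=\1_{[2]} .
\]
On the subshift $Z_i$ the integral of $f_1$ is maximized only by $o_i$. Fix a metric for the weak topology, and let $\mathcal U_i$ be the open ball of radius $1/i$ around $o_i$. If $s_i$ is large, then $\mathcal U_i$ contains all equilibrium states of $s_if_1$ on $Z_i$. Lemma \ref{lem:4.4} with $g_i=s_if_1$ gives $f_2=f$ with $\mu_{(s_i,t_i)}\in\mathcal U_i$ for all $i$.

The closure of the family thus contains all periodic measures on $\{0,1\}^{\N_0}$, and these are dense among its invariant probabilities. There are at least $2^n/n$ binary orbits whose period divides $n$, and their sets of subwords of length $n$ are disjoint. Any probability $Q$ gives mass at most $n2^{-n}$ to one of these sets. The corresponding periodic measure has relative entropy at least $n\log2-\log n$ with respect to $Q$. The bound on $\overline R_n$ follows by lower semicontinuity.

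\emph{Part 3.} We use a classical argument, cf.\ \cite{Da}. Put $\Phi(m)=h(m)+\int f_0\dd m$, and let $\Phi_+$ be the maximum of $\Phi$ over the measures which maximize $f_1$. For $\theta>0$ we have $\Phi(\mu_\theta)\ge\Phi_+$. Every limit point $m$ of $\mu_\theta$ as $\theta\to+\infty$ maximizes $f_1$. By upper semicontinuity, $\Phi(m)=\Phi_+=\lim_{\theta\to+\infty}\Phi(\mu_\theta)$. The same holds at $-\infty$. Therefore $(\theta,m)\mapsto h(m)$ is continuous on the closure of $\{(\theta,\mu_\theta)\}$, taken with $\theta\in[-\infty,\infty]$. This closure is compact.

Let $h_k(m)$ be the conditional entropy of a letter given the preceding $k$ letters. It is continuous in $m$ and decreases to $h(m)$. By Dini's theorem,
\[
\varepsilon_k=\sup_\theta\big(h_k(\mu_\theta)-h(\mu_\theta)\big)\longrightarrow0 .
\]
Let $Q(w)$ be proportional to the maximal probability of $w$ under $k$-step Markov chains with uniform initial distribution. The maximizing chain depends only on the $(k+1)$-type of $w$, so the normalizing constant is at most $(n+1)^{a^{k+1}}$. Hence
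\[
-\sum_w\mu_\theta[w]\log Q(w)\le k\log a+nh_k(\mu_\theta)+a^{k+1}\log(n+1).
\]
The entropy of $\mu_\theta$ on $\Omega^n$ is at least $nh(\mu_\theta)$. Thus $\limsup_n\overline R_n/n\le\varepsilon_k$ for every $k$.
\end{proof}

\section{Maximum likelihood test}\label{sec:5}

Let $\X_n=(X_0,\ldots,X_{n-1})$ be the observed word, and put
\[
\Lambda_n(\theta)=\log\sup_{t\in\R^d}m_t[\X_n]-\log m_\theta[\X_n].
\]
For a critical value $c_n$, the likelihood confidence region is $\{\theta:\Lambda_n(\theta)\le c_n\}$. The maximum likelihood test rejects a hypothesis $H_0\subset\R^d$ if this region does not meet $H_0$. This is the test of \cite[Section 5]{DKLL} without the restriction on the parameters.

\begin{theorem}\label{theo:5.1}
Let $0<\alpha<1$.
\begin{enumerate}
\item Let $F\in\cG$, $f_0\in\cH$ and $c_n=R_n+\log(1/\alpha)$, so that $c_n=O(\log^3n)$. For every $n$ and every $\theta\in\R^d$, the confidence region contains $\theta$ with $m_\theta$-probability at least $1-\alpha$. Hence the test has level $\alpha$ for every hypothesis. For each fixed $\theta$, the diameter of the region is $O(n^{-1/2}\log^{3/2}n)$ in $m_\theta$-probability.
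\item For the family of Theorem \ref{theo:2.4}(1), every $n$ and every $c_n<n\log2-\log(40n^2)$,
\[
\inf_{\theta\in\R}\mu_\theta\big(\Lambda_n(\theta)\le c_n\big)=0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The $m_\theta$-expectation of $\e^{\Lambda_n(\theta)}$ is $\e^{R_n}$, so Markov's inequality gives the coverage. Now fix $\theta$ and let the constants depend on it. If $t$ lies in the region, then $\log m_t[\X_n]\ge\log m_\theta[\X_n]-c_n$. By \eqref{eq:3.3},
\[
n\big(P(t)-P(\theta)-\langle\nabla P(\theta),t-\theta\rangle\big)\le c_n+C+|t-\theta|\big(C+|S_nF-n\nabla P(\theta)|\big).
\]
Since $P$ is convex with positive definite Hessian, the left hand side is at least $cn\min(|t-\theta|,|t-\theta|^2)$. By \eqref{eq:3.4} the last bracket is $O(\sqrt n)$ in probability. The bound on the diameter follows.

(2) Let $\theta\to+\infty$ with $n$ fixed. With probability tending to one, $\X_n$ is a binary word and $\mu_\theta[\X_n]\le2^{1-n}$. In that case $\Lambda_n(\theta)\ge n\log2-\log(40n^2)$.
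\end{proof}

\section{Applications}\label{sec:6}

\begin{example}[Prediction]\label{ex:6.1}
Given the horizon $n$, predict $X_i$ from $\X_i$ by the conditional distribution $Q(\,\cdot\mid\X_i)$ of the probability $Q(w)=\e^{-R_n}\sup_t\mu_t[w]$. If $F\in\cG$, the chain rule for the relative entropy $\mathrm{KL}$ gives
\[
\sup_{\theta\in\R^d}\ \frac1n\sum_{i=0}^{n-1}\int\mathrm{KL}\big(\mu_\theta(\,\cdot\mid\X_i)\,\big\|\,Q(\,\cdot\mid\X_i)\big)\dd\mu_\theta\le\frac{C\log^3n}{n}\qquad(n\ge2).
\]
No bound on the mixing time of $\mu_\theta$ enters. For the family of Theorem \ref{theo:2.4}(2), the left hand side is at least $\log2-n^{-1}\log n$ for every predictor.
\end{example}

\begin{example}[Rotation sets]\label{ex:6.2}
The rotation set of $F$ is the compact convex set of the vectors $\int F\dd m$, where $m$ is an invariant probability. Its entropy function is
\[
H(y)=\max\Big\{h(m):\int F\dd m=y\Big\}.
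\]
Wolf \cite{Wo} showed that $H$ can be discontinuous at the boundary for a Lipschitz potential with $d=2$. A measure whose integral lies on the boundary is a ground state. So for $F\in\cG$ the function $H$ vanishes on the whole boundary. Being non-negative, concave and upper semicontinuous, it is then continuous on the rotation set. For the same reason $h(\mu_\theta)\to0$ as $|\theta|\to\infty$.
\end{example}

\begin{example}[Trigonometric potentials]\label{ex:6.3}
The value $\frac d2\log n$ fails on $\R^d$ even for very regular families. Let $\Omega=\{0,1\}^{\N_0}$ and $y(x)=\sum_ix_i2^{-i-1}$. Take $f_0=0$ and $F=(\cos2\pi y,\sin2\pi y)$, so that $d=2$. By Bousch's theorem \cite{Bou}, for each reduced fraction $r/s\in(0,1)$ the Sturmian orbit of rotation number $r/s$, which has period $s$, carries the unique maximizing measure of some $\langle v,F\rangle$. This measure is the limit of $\mu_{tv}$ as $t\to\infty$.

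Distinct periodic orbits of periods at most $n/2$ have no common subword of length $n$. The number of fractions with $s\le n/2$ is of order $n^2$. Hence, for the invariant measures,
\[
R_n\ge\overline R_n\ge2\log n-O(1).
\]
The leading term is twice the one which Theorem \ref{theo:2.2} gives on any fixed ball.
\end{example}

\end{document}
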